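# Sharp Strong Rates for the Functional k-NN Kernel Estimate in Time Series, Uniformly in the Number of Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the k-nearest neighbours kernel estimate of a regression function at a fixed point of a semi-metric space, for data that are α-mixing at any polynomial rate. We assume a continuous small ball function, a standard kernel of bounded variation, a conditional moment of order above two, and a possibly void power bound on joint small ball probabilities. We prove almost sure and almost complete error bounds that hold simultaneously in $k$. For $k\sim n^\gamma$, stationary examples show that the exponents are exact, which gives necessary and sufficient conditions for both kinds of consistency over this class. Above an explicit mixing threshold, which cannot be lowered, the stochastic error is almost surely $O(\sqrt{\log\log n/k})$, uniformly for $k$ between a power of $\log n$ and $n^\gamma$. For the uniform kernel and a continuous, positive conditional variance, we also find the exact lower and upper limits of the largest standardised error over a polynomial range of $k$. The examples show that the almost complete results of Müller and Dippon need a stronger mixing condition than the one stated.

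## 1 Introduction

This paper concerns the k-nearest neighbours (k-NN) kernel regression estimate for a functional explanatory variable and α-mixing observations. The estimate replaces the deterministic bandwidth of the Nadaraya–Watson estimate [9] by the distance to the $k$-th nearest observation. In practice $k$ is chosen from the data, so one wants error bounds that hold for many values of $k$ at once.

For independent functional data, Burba et al. [5] obtained the almost complete rate $\sqrt{\log n/k}$ for the stochastic error, and Kara et al. [14] made such rates uniform in $k$. Hall [11] and Härdle [12] proved laws of the iterated logarithm for kernel estimates with independent real data.

For α-mixing data in finite dimension, see Lu and Cheng [17]. The closest work is that of Müller and Dippon [19], who state the rate of Burba et al. for α-mixing functional data and one sequence $k\sim n^\gamma$. Later, Ling et al. [15] treated uniformity in the point of estimation, and Bouzebda and Nezzal [4] treated uniformity in $k$ for conditional U-statistics of mixing data. Recent papers consider the k-NN radius under mixing [10], bounds in probability for spatial data [3], and local linear estimates with deterministic bandwidth [18]. As far as we know, none of these gives an iterated logarithm rate or necessary conditions for the k-NN estimate under mixing.

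Under the assumptions of Section 2, we determine the worst-case error exponent for every mixing rate $b>0$, moment order $q>2$ and joint small ball exponent $\varepsilon\in[0,1]$. The upper bounds are uniform in $k$. For bounded responses and $k\sim n^\gamma$, the resulting conditions are as follows.

| Property | Condition |
|---|---|
| almost sure consistency | $(1-\varepsilon)(1-\gamma)<b/(b+1)$ |
| almost complete consistency | $b>2/\gamma-1$ |
| almost sure rate $\sqrt{\log\log n/k}$ | $b>\min\{1+1/\varepsilon,\ 1/(\varepsilon(1-\gamma))-1\}$ |
| almost complete rate $\sqrt{\log n/k}$ | $b>\max\{1+1/\varepsilon,\ 4/\gamma-1\}$ |

The first two conditions are necessary and sufficient over the class. The last two are sharp apart from the cases of equality. The third is strictly weaker than the mixing condition of [19]. The second shows that the almost complete statements of [19] fail in part of their range.

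Section 2 introduces the estimate and the assumptions, and Section 3 states the results. Section 4 develops the tools for the proofs in Section 5. Section 6 contains applications and related results.

## 2 Method and Assumptions

Let $(E,d)$ be a semi-metric space, and let $(X_i,Y_i)_{i\ge1}$ be distributed identically as a pair $(X,Y)$ in $E\times\mathbb R$. Stationarity is not required. Fix $x\in E$ and put
$$m(z)=\mathrm E[Y\mid X=z],\qquad d_i=d(x,X_i),\qquad F(h)=\mathrm P(d_1\le h),\qquad F^{-1}(t)=\inf\{h:F(h)\ge t\}.$$
With $H_{n,k}$ the $k$-th smallest of $d_1,\dots,d_n$ and $0/0=0$, the estimate of $m(x)$ is
$$\hat m_{n,k}=\frac{\sum_{i\le n}Y_iK(d_i/H_{n,k})}{\sum_{i\le n}K(d_i/H_{n,k})}.\tag{1}$$
Let $\bar m_{n,k}$ be the same expression with $m(X_i)$ in place of $Y_i$. We call $\hat m_{n,k}-\bar m_{n,k}$ the *stochastic error*. Put $\omega(h)=\sup\{|m(z)-m(x)|:d(x,z)\le h\}$. The model is of *continuity-type* if $\omega(h)\to0$ as $h\to0$, and of *Hölder-type* if $\omega(h)=O(h^\beta)$.

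The letters $c,C$ denote positive constants that may change from line to line. We assume the following for some $h_0>0$.

**(F)** $F$ is continuous, $F(0)=0$, and $F(h)>0$ for $h>0$.

**(K)** $K:[0,\infty)\to[0,\infty)$ has bounded variation and vanishes on $(1,\infty)$. There are $\rho,c_K\in(0,1]$ such that $K\ge c_K$ on $[0,\rho]$ and $F(\rho h)\ge c_KF(h)$ for $h\le h_0$.

The choice $\rho=1$ covers kernels that are bounded below on $[0,1]$, with no restriction on $F$. The continuous kernels of [19] are covered too, since their condition $\int_0^hF>ChF(h)$ gives $F(\rho h)\ge CF(h)/2$ for $\rho=1-C/2$. Continuity of $F$ and monotonicity of $K$ are not listed in [19], but the proofs there use both.

**(M)** For some $q\in(2,\infty]$, $\mathrm E[|Y|^q\mid X]\le C$ on $\{d(x,X)\le h_0\}$. For $q=\infty$ this means $|Y|\le C$ on that event.

**(A)** For some $b>0$, the strong mixing coefficients of $(X_i,Y_i)$ satisfy $\alpha(j)\le Cj^{-b}$.

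**(D)** For some $\varepsilon\in[0,1]$, all $i\ne j$ and all $h\le h_0$,
$$\mathrm E\big[(1+|Y_i|)(1+|Y_j|)1_{\{d_i\le h,\,d_j\le h\}}\big]\le CF(h)^{1+\varepsilon}.$$

For $\varepsilon=0$, Condition (D) follows from (M). In [19], all conditional moments are bounded, and Condition (D1) there requires $\mathrm P(d_i\le h,d_j\le h)\le CF(h)^{1+\varepsilon_1}$. By Hölder's inequality, these imply (M) and (D) for every $q<\infty$ and $\varepsilon<\varepsilon_1$.

Some statements concern a single sequence of neighbours.

**(B)** $k_n/n^\gamma\to1$ for some $\gamma\in(0,1)$.

## 3 Almost Sure and Almost Complete Convergence Rates

Recall that $Z_n\to0$ almost completely if $\sum_n\mathrm P(|Z_n|>t)<\infty$ for every $t>0$. Likewise, $Z_n=O_{a.co.}(u_n)$ if $\sum_n\mathrm P(|Z_n|>Cu_n)<\infty$ for some $C$. Theorems 3.3 and 3.4 of [19] assert almost complete convergence, with rate $F^{-1}(k_n/n)^\beta+\sqrt{\log n/k_n}$ in the Hölder-type model, under (D1), (B) and
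$$b>\max\Big\{\frac3{2\gamma}-1,\ \frac{2-\gamma}{\varepsilon_1(1-\gamma)}\Big\}.\tag{2}$$

From now on (F), (K), (M), (A) and (D) are in force. Expressions in $q=\infty$ or $\varepsilon=0$ are read as limits. Put
$$\gamma_0=\frac1{q-1}+\frac2{b+1}.$$
By an *example* we mean a strictly stationary sequence with $E=[0,1]$, $x=0$, $m\equiv0$ and design density between $1/2$ and $3$, which satisfies the assumptions for the given $K,q,b,\varepsilon$.

**Theorem 3.1.** *Assume (B) and a continuity-type model.*

(a) *If $(1-\varepsilon)(1-\gamma)<b/(b+1)$, then $\hat m_{n,k_n}\to m(x)$ almost surely.*

(b) *If $\gamma>\gamma_0$, then $\hat m_{n,k_n}\to m(x)$ almost completely.*

*In either case, if the inequality fails, there is an example for which the conclusion fails.*

To describe the rates, put $\ell_n=n^{1/(b+1)}$ and
$$g_p(L)=\min\{p^{1+\varepsilon},\,p^{2/q}L^{-b(1-2/q)}\},\qquad V_n(p)=n\max_{1\le L\le\ell_n}Lg_p(L),$$
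where $L$ is real. Define
$$\Delta_n(k)=\frac{\sqrt{V_n(k/n)}}{k},\qquad \Gamma_n(k)=\Big(\frac{n^{\gamma_0}}k\Big)^{1-1/q},$$
$$r_n(k)=\sqrt{\frac{\log\log n}k}+(\log n)^{12}\big(\Delta_n(k)+k^{1/q-1}\big),$$
$$\tilde r_n(k)=\sqrt{\frac{\log n}k}+(\log n)^{12}\big(\Delta_n(k)+\Gamma_n(k)\big).$$

**Theorem 3.2.** *There are constants $c,C>0$ with the following properties.*

(a) *Almost surely, for all large $n$, every $k\le cn$ with $r_n(k)\le c$ satisfies*
$$|\hat m_{n,k}-\bar m_{n,k}|\le Cr_n(k),\qquad|\bar m_{n,k}-m(x)|\le\omega\big(F^{-1}(2k/n)\big).\tag{3}$$

(b) *With probability at least $1-C/(n\log^2n)$, every $k\le cn$ with $\tilde r_n(k)\le c$ satisfies (3) with $\tilde r_n$ in place of $r_n$.*

The term $\Delta_n$ comes from clusters of visits near $x$ that a typical sample contains. The term $\Gamma_n$ comes from longer clusters that occur with probability about $1/n$, so it matters only for almost complete convergence. Neither term can be reduced.

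**Theorem 3.3.** *Assume (B). For each of the following statements there are an example and a constant $c>0$ for which it holds:*

(a) $\displaystyle\limsup_n\mathrm P\big(|\hat m_{n,k_n}|\ge c\min\{1,\ \Delta_n(k_n)+k_n^{-1/2}\}\big)>0$;

(b) $\displaystyle\sum_n\mathrm P\big(|\hat m_{n,k_n}|\ge c\min\{1,\Gamma_n(k_n)\}\big)=\infty$.

Thus, under (B) and in the respective ranges of consistency, $r_n$ and $\tilde r_n$ are the worst-case rates up to logarithmic factors. To see when they reduce to the rates for independent data, put
$$b_1=\frac1\varepsilon+\frac q{q-2},\qquad b^*(\gamma)=\min\Big\{b_1,\ \frac1{\varepsilon(1-\gamma)}-1\Big\},\qquad\gamma_1=\frac{2(q-1)}{q-2}\,\gamma_0.$$

**Corollary 3.4.** *Let $\gamma\in(0,1)$.*

(a) *If $b>b^*(\gamma)$, then almost surely, uniformly in $(\log n)^{24q/(q-2)}\le k\le n^\gamma$,*
$$|\hat m_{n,k}-m(x)|\le\omega\big(F^{-1}(2k/n)\big)+O\Big(\sqrt{\frac{\log\log n}k}\Big).$$
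*If $b<b^*(\gamma)$ and (B) holds, there are an example and $\nu>0$ such that $n^{-\nu}\sqrt{k_n}\,\hat m_{n,k_n}$ does not tend to zero in probability.*

(b) *Assume (B). If $b>b_1$ and $\gamma>\gamma_1$, the stochastic error is $O_{a.co.}(\sqrt{\log n/k_n})$. If $b<b_1$ or $\gamma<\gamma_1$, this fails for some example.*

Condition (2) forces $b>2/\varepsilon_1\ge1+1/\varepsilon_1$, so it implies $b>b_1$ for $q$ large and $\varepsilon$ close to $\varepsilon_1$. Part (a) therefore applies in the whole range (2).

Almost complete convergence does not hold in that whole range. Take $q=\infty$, $\varepsilon=\varepsilon_1=1$, $\gamma=1/4$ and $b=6$. Then (2) holds, but $\gamma_0=2/7>\gamma$. The example in Theorem 3.1(b), which has $|Y|=1$, contradicts Theorems 3.3 and 3.4 of [19].

Finally, we identify the exact cost of uniformity in $k$.

**Theorem 3.5.** *Let $K=1_{[0,1]}$, $0<\gamma'<\gamma<1$ and $b>b^*(\gamma)$. Suppose that $\operatorname{Var}(Y\mid X=z)$ is continuous at $x$, with value $\sigma^2>0$. Then*
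$$T_n=\max_{n^{\gamma'}\le k\le n^\gamma}\frac{\sqrt k\,|\hat m_{n,k}-\bar m_{n,k}|}{\sigma\sqrt{2\log\log n}}$$
*satisfies $\liminf T_n=1$ and $\limsup T_n=\sqrt2$ almost surely.*

These constants are familiar from the standardised empirical process of independent data; see Jaeschke [13] and Csáki [6].

## 4 Technical Tools

Put $U_i=F(d_i)$, $\xi_i=Y_i-m(X_i)$ and $p_0=F(h_0)$. By (F), $U_i$ is uniform. Almost surely $d_i$ avoids the intervals on which $F$ is constant, so $d_i\le h$ is equivalent to $U_i\le F(h)$ for all $h$ simultaneously.

After rescaling $Y$, we may assume $\mathrm E[|\xi_i|^q\mid X_i]\le1$ on $\{U_i\le p_0\}$, or $|\xi_i|\le1$ there if $q=\infty$. In this section $(\eta_i)$ is one of the sequences $1,\xi_i,\xi_i^+,\xi_i^-$. We take $n$ large and $1/n\le p\le p_0$.

Let $A$ and $B$ be complex random variables, determined by the observations up to time $s$ and from time $t>s$ onwards, respectively. Write $\operatorname{Cov}(A,B)=\mathrm EAB-\mathrm EA\,\mathrm EB$. Davydov's inequality [7, 21] states that, for $2<q'\le\infty$,
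$$|\operatorname{Cov}(A,B)|\le C\alpha(t-s)^{1-2/q'}\|A\|_{q'}\|B\|_{q'}.\tag{4}$$
If $|A|\le|\eta_s|1_{\{U_s\le p\}}$ and $|B|\le|\eta_t|1_{\{U_t\le p\}}$, then (4), (M) and (D) give
$$|\operatorname{Cov}(A,B)|\le Cg_p(t-s).\tag{5}$$
Since $g_p$ is nonincreasing, splitting the sum at $\ell_n$ gives
$$n\sum_{j\le\ell}g_p(j)\le V_n(p)\,(1+\log n+\ell/\ell_n).\tag{6}$$

The first lemma combines the telescoping arguments of Newman [20] and of Volkonskii and Rozanov [22]. Related Lindeberg arguments for kernel estimates appear in [1, 8].

**Lemma 4.1.** *Let $\zeta_t=\eta_tw_t(U_t)$, where the $w_t$ are measurable and $|w_t|\le W1_{(0,p]}$. For every integer $\ell\ge1$,*
$$\Big|\mathrm E\prod_{t\le n}e^{\mathrm i\zeta_t}-\prod_{t\le n}\mathrm Ee^{\mathrm i\zeta_t}\Big|\le Cn\ell^{-b-1}+CW^2n\sum_{j\le\ell}g_p(j).$$

*Proof.* Put $e_t=e^{\mathrm i\zeta_t}$, so that $|e_t-1|\le|\zeta_t|$. Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter, and let $\Pi_j=\prod_{t\in I_j}e_t$. By telescoping,
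$$\Big|\mathrm E\prod_j\Pi_j-\prod_j\mathrm E\Pi_j\Big|\le\sum_{j\ge2}|\operatorname{Cov}(Q_j\Pi_{j-1},\Pi_j)|,\qquad Q_j=\Pi_1\cdots\Pi_{j-2}.$$
There are at most $n/\ell$ terms. Each covariance equals
$$\operatorname{Cov}(Q_j,\Pi_j)+\operatorname{Cov}\big(Q_j(\Pi_{j-1}-1),\Pi_j-1\big).$$
The first part is $O(\ell^{-b})$ by (4). In the second part, insert
$$\Pi_{j-1}-1=\sum_{s\in I_{j-1}}(e_s-1)\prod_{s'\in I_{j-1},\,s'<s}e_{s'},\qquad\Pi_j-1=\sum_{t\in I_j}(e_t-1)\prod_{t'\in I_j,\,t'>t}e_{t'}.$$
By (5), the pair $(s,t)$ contributes at most $CW^2g_p(t-s)$.

Within a block, the same expansion gives
$$\Big|\mathrm E\Pi_j-\prod_{t\in I_j}\mathrm Ee_t\Big|\le\sum_{t\in I_j}\Big|\operatorname{Cov}\Big(\prod_{s\in I_j,\,s<t}e_s-1,\ e_t-1\Big)\Big|\le CW^2\sum_{s,t\in I_j,\,s<t}g_p(t-s).$$
Every pair occurs at most once and has $t-s<2\ell$. Since $g_p$ is nonincreasing, the lemma follows. ∎

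The next two lemmas hold for each of the following choices of $\delta$ and $\Lambda$, with $z=\log(1/\delta)$.

- Case I: $\delta=(\log n)^{-9}$ and $\Lambda=(\log n)^{10}\big(\sqrt{V_n(p)}+(np)^{1/q}\big)$.
- Case II: $\delta=n^{-1}(\log n)^{-9}$ and $\Lambda=(\log n)^{10}\big(\sqrt{V_n(p)}+np\,\Gamma_n(np)\big)$.

Case II of the next lemma is a Fuk–Nagaev type bound of the kind found in Rio [21, Chapter 6].

**Lemma 4.2.** *Let $|w_t|\le1_{(0,p]}$, $v=\sum_{t\le n}\int w_t^2$ and $S=\sum_{t\le n}\big(\eta_tw_t(U_t)-\mathrm E\eta_tw_t(U_t)\big)$. Then*
$$\mathrm P\big(|S|>C(\sqrt{vz}+\Lambda)\big)\le C\delta.$$

*Proof.* Suppose that the characteristic functions of two variables $Z,Z^*$ differ by at most $A+Bu^2$ at every $u$. Fourier inversion of a smooth function between $1_{[-1,1]}$ and $1_{[-2,2]}$ gives
$$\mathrm P(|Z|>2\lambda)\le\mathrm P(|Z^*|>\lambda)+C(A+B\lambda^{-2}).\tag{7}$$
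Take $\ell=\lceil(n/\delta)^{1/(b+1)}\rceil$, so that $n\ell^{-b-1}\le\delta$. The truncations below are vacuous when $q=\infty$.

*Case I.* Let $S^*$ be the sum of independent copies of the summands of $S$. By Lemma 4.1 and (6), inequality (7) applies to $S,S^*$ with $A=C\delta$ and $B=CV_n(p)/\delta$. Its last term is $O(\delta)$ when $\lambda\ge\sqrt{V_n(p)}/\delta$.

In $S^*$, replace $\eta_t$ by $\eta_t1_{\{|\eta_t|\le T\}}$, where $T=(np/\delta)^{1/q}$. This changes the uncentred sum with probability at most $\delta$, and its mean by at most $npT^{1-q}\le T$. Bernstein's inequality now gives $\mathrm P(|S^*|>C(\sqrt{vz}+Tz))\le3\delta$. Both $Tz$ and $\sqrt{V_n(p)}/\delta$ are $O(\Lambda)$.

*Case II.* Truncate $\eta_t$ in $S$ at $T=(np/(\ell\delta))^{1/q}$. The centred remainder has mean absolute value at most $2npT^{1-q}=2\delta\ell T$. It therefore exceeds $\ell T$ with probability at most $2\delta$.

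Split the truncated sum into blocks of length $\ell$. The centred block sums are bounded by $2\ell T$. By (5), their variances add up to at most $v+Cn\sum_{j\le\ell}g_p(j)$. For $j>\ell_n$ we have $nj^{-b}\le j$, hence $ng_p(j)\le(np)^{2/q}j^{1-2/q}$. It follows that
$$n\sum_{j\le\ell}g_p(j)\le CV_n(p)\log n+(\ell T)^2.$$

By (4) and telescoping, the characteristic function of the sum over the odd blocks is within $C\delta$ of that for independent blocks. The same holds for the even blocks. Thus (7), with $B=0$, and Bernstein's inequality give
$$|S|\le C\big(\sqrt{vz}+\sqrt{zV_n(p)\log n}+z\ell T\big)$$
outside an event of probability $C\delta$. Finally, $z\le C\log n$ and
$$\ell T\le2(\log n)^9(np)^{1/q}n^{1/q+2(1-1/q)/(b+1)}=2(\log n)^9\,np\,\Gamma_n(np).\qquad∎$$

For an integer interval $I\subset\{1,\dots,n\}$ and a left-open, right-closed interval $J\subset(0,p]$, put
$$S(I\times J)=\sum_{t\in I}\big(\eta_t1_{\{U_t\in J\}}-\mathrm E\eta_t1_{\{U_t\in J\}}\big).$$
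Let $M(I\times J)$ be the supremum of $|S|$ over all such subrectangles of $I\times J$.

A union bound over all subrectangles would lose a power of $n$. We avoid this by attaching random signs to the cells of a partition, a device that Rio [21] uses for variances.

**Lemma 4.3.** $\ \mathrm P\big(M(I\times J)>C(\sqrt{|I||J|z}+\Lambda\log^2n)\big)\le C\delta\log^6n.$

*Proof.* By linearity we may assume $\eta_t\ge0$. By inclusion–exclusion it suffices to treat products of initial segments of $I$ and $J$.

Put $G=\lceil\log_2n\rceil$. Pad $I$ with indices that contribute nothing, so that its length is $2^{G'}\le2|I|$ with $G'\le G$. For $0\le r\le G'$ and $0\le s\le G$, cut $I$ into $2^r$ and $J$ into $2^s$ equal parts. Call the products the cells of level $(r,s)$. Let $N$ be the power of two in $[G^4,2G^4)$. Divide the cells of level $(r,s)$ into $N_{rs}=\min\{2^{r+s},N\}$ groups of equal size.

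Fix a group and signs $\epsilon_R=\pm1$ for its cells $R$. The cells are disjoint, so $\sum_R\epsilon_RS(R)$ has the form in Lemma 4.2, with $v\le2|I||J|/N_{rs}$. Now choose the signs independently and uniformly, independently of the data. Given the data,
$$\Big|\sum_R\epsilon_RS(R)\Big|\ge\max_R|S(R)|$$
has probability at least $1/2$, as one sees by also conditioning on all signs except that of a maximising cell. Fubini's theorem and Lemma 4.2 give
$$\mathrm P\Big(\max_R|S(R)|>C\big(\sqrt{|I||J|z/N_{rs}}+\Lambda\big)\Big)\le C\delta.$$
There are at most $(G+1)^2N=O(\log^6n)$ groups in all.

An initial rectangle whose height is a multiple of $2^{-G}|J|$ is a disjoint union of cells, at most one from each level. Since
$$\sum_{r,s}N_{rs}^{-1/2}\le\sum_{r,s\ge0}2^{-(r+s)/2}+(G+1)^2/G^2\le16,$$
the asserted bound holds for these rectangles. Between consecutive grid heights, the uncentred sum is monotone and its mean changes by at most $n2^{-G}\le1\le\Lambda$. This covers the remaining heights. ∎

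Substituting $L=n^\lambda$ in the definition of $V_n$ shows that $\Delta_n(n^\gamma)=n^{-e}$, with an exponent $e$ that is continuous in $b$. Under (B), $\Delta_n(k_n)\asymp n^{-e}$.

**Lemma 4.4.**

(a) *$e>0$ if and only if $(1-\varepsilon)(1-\gamma)<b/(b+1)$.*

(b) *If $b>b^*(\gamma)$, there is $\nu>0$ such that $V_n(p)=O(n^{1-\nu}p)$ uniformly for $p=O(n^{\gamma-1})$.*

(c) *If $b<b^*(\gamma)$, then $e<\gamma/2$.*

*Proof.* For $p=n^{\gamma-1}$, the bound $g_p\le p^{1+\varepsilon}$ gives
$$\Delta_n(n^\gamma)^2\le n^{(1-\varepsilon)(1-\gamma)-b/(b+1)}.$$
If this exponent is nonnegative, then $p\le p^{1-\varepsilon}\le\ell_n^{-b}$. In that case $g_p(\ell_n)=p^{1+\varepsilon}$ and equality holds. This proves (a).

With $a=b(1-2/q)$,
$$\frac{V_n(p)}{np}=\max_{1\le L\le\ell_n}\min\{Lp^\varepsilon,\ L^{1-a}p^{-(1-2/q)}\}.$$
At $L=p^{-\varepsilon}$ the first entry is $1$. The second is $p^\chi$, where $\chi=\varepsilon(a-1)-(1-2/q)$ has the sign of $b-b_1$.

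If $b>b_1$, then $a>1$. Splitting the range at $L=p^{-\varepsilon+t}$, with $t>0$ small, bounds the maximum by a positive power of $p$. If $b>1/(\varepsilon(1-\gamma))-1$, the maximum is at most $\ell_np^\varepsilon=O(n^{-\nu})$. This proves (b).

If $b<b^*(\gamma)$ and $p=n^{\gamma-1}$, then $L=p^{-\varepsilon-t}$ is at most $\ell_n$ for small $t>0$, and it makes both entries positive powers of $n$. This proves (c). ∎

## 5 Proofs

### Proof of Theorem 3.2

Let $M_n(p)$ be the larger of the values of $M(\{1,\dots,n\}\times(0,p])$ for $\eta_i=1$ and for $\eta_i=\xi_i$.

Apply Lemma 4.3, Case I, to the sample sizes $n'=2^j$ and all $p=2^{-l}\in[1/n',p_0]$. The total exceptional probability at stage $j$ is $O(j^{-2})$. Given $n$ and $k\le p_0n/4$, choose $n\le n'<2n$ and $2k/n\le p<4k/n$. Then $n'p\le8k$ and $V_{n'}(p)\le CV_n(k/n)$. By the Borel–Cantelli lemma, almost surely for all large $n$,
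$$M_n(2k/n)\le C_0kr_n(k)\qquad\text{for all }k\le p_0n/4.\tag{8}$$
Case II, applied to $n$ itself and the same dyadic values of $p$, gives (8) with $\tilde r_n$ outside an event of probability $O(1/(n\log^2n))$.

The rest is deterministic. Suppose that $M_n(2k/n)\le C_0kr$ with $C_0r\le c_K/8$. Put $N_n(t)=\#\{i\le n:U_i\le t\}$, $H=H_{n,k}$ and $t^*=F(H)$. Since $N_n(2k/n)\ge k$, we have $H\le F^{-1}(2k/n)\le h_0$. Also $N_n(t)<k\le N_n(t^*)$ for $t<t^*$, so
$$|nt^*-k|\le C_0kr,\qquad|N_n(t^*)-k|\le2C_0kr.\tag{9}$$
By (K), the denominator of (1) is at least
$$c_KN_n(F(\rho H))\ge c_K(c_Knt^*-C_0kr)\ge c_K^2k/2.$$
The variables $\xi_i1_{\{U_i\le t\}}$ are centred. Summation by parts therefore gives
$$\Big|\sum_{i\le n}\xi_iK(d_i/H)\Big|\le\operatorname{TV}(K)\sup_{h\le H}\Big|\sum_{i\le n}\xi_i1_{\{d_i\le h\}}\Big|\le Ckr,$$
where $\operatorname{TV}(K)$ is the total variation of $K$. Finally, $\bar m_{n,k}$ is a convex combination of values $m(X_i)$ with $d_i\le H$. This proves (3). ∎

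### Proof of Theorem 3.3

Rare long runs are a classical obstruction to complete convergence under mixing; see Berbee [2]. Our runs must also respect (M) and (D).

*Construction.* Fix a small $\kappa>0$ and a rapidly increasing sequence of integers $n_r$. Put $p_r=n_r^{\gamma-1}$ and $L_r=\lfloor n_r^\lambda\rfloor$, where $\lambda>0$. Below we choose $\pi_r>0$, $\theta_r\in(0,1]$ and $y_r\ge1$ such that
$$\pi_r\le L_r^{-b},\qquad\pi_r\theta_ry_r^q\le p_r,\qquad\pi_r\theta_r^2y_r^2\le p_r^{1+\varepsilon}.\tag{10}$$
For $q=\infty$, the middle condition means $y_r=1$ and $\pi_r\theta_r\le p_r$. Let $n_r$ grow so fast that $n_{r+1}>2n_r$, $L_{r+1}\ge2L_r$, $p_{r+1}\le p_r/2$ and $\sum_r\pi_r\le1/4$.

Independently for all $r\ge1$ and $t\in\mathbb Z$, an *episode of type $r$* starts at $t$ with probability $\pi_r/L_r$. It covers the times $t,\dots,t+L_r-1$ and carries an independent random sign. A time has type $r$ if exactly one episode covers it and that episode has type $r$. This has probability between $\pi_r/2$ and $\pi_r$.

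Using independent randomisation at each time, declare a time of type $r$ to be a *hit* with probability $\kappa\theta_r$, and define the observations as follows.

- At a hit, $X_i$ is uniform on $(\kappa p_r/2,\kappa p_r]$, and $Y_i$ is $y_r$ times the sign of the episode.
- At any other time, $X_i$ is uniform on $[0,1]$, and $Y_i$ is a fresh random sign.

The sequence is strictly stationary, and $m\equiv0$ by symmetry. By (10), its design density $f$ lies in $[1/2,3]$, and $f(u)\mathrm E[|Y|^q\mid X=u]\le3$ for finite $q$. Hence (F), (K) and (M) hold.

The probability that some episode meets both $(-\infty,0]$ and $[j,\infty)$ is at most $\sum_{r:L_r>j}\pi_r\le Cj^{-b}$. If all such episodes are deleted, the observations on the two half-lines become independent. This proves (A).

Given the episodes, the pairs $(X_i,|Y_i|)$ are independent. The conditional mean of $|Y_i|1_{\{X_i\le h\}}$ is at most $h+\zeta_i$, where
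$$\zeta_i=\sum_{r:\,\kappa p_r<2h}\kappa\theta_ry_r1_{\{i\text{ has type }r\}}.$$
By (10), $\mathrm E\zeta_i^2\le\sum_{r:\kappa p_r<2h}\kappa^2p_r^{1+\varepsilon}\le Ch^{1+\varepsilon}$. Since $|Y_i|\ge1$, the Cauchy–Schwarz inequality gives (D).

Conditionally on everything except the signs, $\hat m_{n,k_n}=\sum_u\epsilon_ua_u$, with independent signs $\epsilon_u$ and coefficients $a_u\ge0$. Here $u$ runs over the episodes and the times that are not hits. By the Paley–Zygmund inequality,
$$|\hat m_{n,k_n}|\ge\tfrac12\Big(\sum_ua_u^2\Big)^{1/2}\quad\text{with conditional probability at least }3/16.\tag{11}$$

For $n_r\le n\le2n_r$, let $\mathcal H_n$ be the event that fewer than $k_n$ of $X_1,\dots,X_n$ lie in $[0,\kappa p_r/\rho]$. Markov's inequality gives $\mathrm P(\mathcal H_n^c)\le C\kappa$, with $C$ independent of $\kappa$. There are almost surely no ties, so the denominator of (1) is at most $k_n\sup K$. Hence, on $\mathcal H_n$, an episode $u$ of type $r$ with $h_u$ hits in the sample has
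$$a_u\ge cy_rh_u/k_n.\tag{12}$$

*Part (a).* If $e\ge\gamma/2$, use the independent sequence without episodes. With probability tending to one, the $a_u$ sum to one and at most $k_n$ of them are nonzero. Then $\sum a_u^2\ge1/k_n$, and (11) suffices.

If $e<0$, increase $b$ until $e=0$. This is possible by Lemma 4.4(a), and it only strengthens (A). We may thus assume $0\le e<\gamma/2$.

Write $n=n_r$, $p=p_r$, $k=np$ and $\Delta=\Delta_n(k)\le1$, and omit the index $r$ from the parameters. Let $L=n^\lambda$ attain the maximum in $V_n(p)$. Here $\lambda>0$, because $Lg_p(L)$ increases near $L=1$. With $g=g_p(L)$, choose
$$\pi=\min\{L^{-b},p^2/g\},\qquad s=\sqrt{g/\pi},\qquad\theta=\min\{s,1\},\qquad y=\max\{s,1\}.$$
Then $\pi\theta^2y^2=g\le p^{1+\varepsilon}$. If $s\le1$, then $\pi\theta=\sqrt{g\pi}\le p$. If $s>1$, then $\pi<g\le p^2/g$, so $\pi=L^{-b}$. In that case $g\le p^{2/q}\pi^{1-2/q}$ shows that $q<\infty$ and $\pi s^q\le p$. Thus (10) holds.

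From $L\le\ell_n$ and $nLg=k^2\Delta^2\le k^2$ we get $n\pi\ge L$. Consequently $n\pi\theta\ge\min\{L,k\Delta\}\to\infty$.

Let $h$ count the hits of type $r$ in the sample. Two distinct times $i,j$ both have type $r$ with probability at most $\pi1_{\{|i-j|<L\}}+\pi^2$. For large $r$, therefore,
$$\mathrm Eh\ge\tfrac12\kappa n\pi\theta,\qquad\mathrm Eh^2\le\kappa n\pi\theta+\kappa^2\theta^2(2nL\pi+n^2\pi^2)\le4(\kappa n\pi\theta)^2.$$
By the Paley–Zygmund inequality, $h\ge\kappa n\pi\theta/4$ with probability at least $1/64$.

The number $Q$ of episodes of type $r$ that meet the sample has mean at most $2n\pi/L_r$. For small $\kappa$, the event $\mathcal H_n$, the lower bound on $h$ and the bound $Q\le512n\pi/L_r$ hold together with probability at least $1/128$. On this event, (12) and the Cauchy–Schwarz inequality give
$$\sum_ua_u^2\ge c\,\frac{y^2h^2}{k^2Q}\ge c\,\frac{nL\pi\theta^2y^2}{k^2}=c\Delta^2.$$
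Now apply (11).

*Part (b).* If $\gamma<\gamma_0$, increase $b$ and $q$ until $\gamma_0=\gamma$. We may thus assume $\Gamma:=\Gamma_{n_r}(n_r^\gamma)\le1$. Choose
$$L=n_r^{2/(b+1)}\le n_r^\gamma,\qquad\pi_r=L^{-b}=L/n_r^2,\qquad\theta_r=1,\qquad y_r=(p_r/\pi_r)^{1/q}\ge1,$$
with $L_r=\lfloor L\rfloor$. Then $Ly_r=n_r^\gamma\Gamma$ and $\pi_ry_r^2=p_r^2\Gamma^2/L$, so (10) holds.

Let $n_r\le n\le2n_r$ and $1\le t\le n_r/2$. Condition on an episode of type $r$ starting at $t$, an event of probability at least $n_r^{-2}$. For large $r$ the following hold conditionally.

- Its number of hits has mean at least $\kappa L_r/2$ and second moment at most $2\kappa^2L_r^2$. It is therefore at least $\kappa L_r/4$ with probability at least $1/32$.
- The event $\mathcal H_n^c$ still has probability at most $C\kappa$. Indeed, observations outside the episode are unaffected, and those inside satisfy $\mathrm P(X_i\le v)\le\kappa+v$.
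- Another episode of type $r$ starts in $[1,n_r]$ with probability at most $2/n_r$.

Let $\mathcal G_t$ be the event that this episode occurs and has at least $\kappa L_r/4$ hits, that $\mathcal H_n$ holds, and that no other episode of type $r$ starts in $[1,n_r]$. For small $\kappa$, $\mathrm P(\mathcal G_t)\ge n_r^{-2}/64$. These events are disjoint and do not involve the signs. On each of them, (12) gives $\max_ua_u\ge c\Gamma$. By (11),
$$\mathrm P(|\hat m_{n,k_n}|\ge c\Gamma)\ge c/n_r\qquad(n_r\le n\le2n_r).$$
Since $\Gamma_n(k_n)\asymp\Gamma$ in this range, the series diverges. ∎

### Proof of Theorem 3.1 and Corollary 3.4

Theorem 3.1(a) and its converse follow from Theorem 3.2(a), Theorem 3.3(a) and Lemma 4.4(a). Under (B), $\Gamma_n(k_n)\asymp n^{-(\gamma-\gamma_0)(1-1/q)}$. Moreover, $\gamma>\gamma_0$ implies $1-\gamma<b/(b+1)$, hence $e>0$. So Theorem 3.1(b) and its converse follow from Theorems 3.2(b) and 3.3(b).

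In the range of Corollary 3.4(a), $(\log n)^{12}k^{1/q-1}\le k^{-1/2}$. Lemma 4.4(b) then gives $r_n(k)=O(\sqrt{\log\log n/k})$ uniformly. The converse follows from Lemma 4.4(c) and Theorem 3.3(a).

For Corollary 3.4(b), note that $\sqrt{k_n}\,\Gamma_n(k_n)$ is of the order of a negative power of $n$ if $\gamma>\gamma_1$, and of a positive power if $\gamma<\gamma_1$. Theorem 3.2(b) and Lemma 4.4(b) give sufficiency, and Theorem 3.3(b) gives failure for $\gamma<\gamma_1$. If $\gamma\ge\gamma_1$ and $b<b_1$, then
$$(1-\gamma)(b+1)\le b+1-\frac{4(q-1)}{q-2}<b-\frac q{q-2}<\frac1\varepsilon.$$
Hence $b<b^*(\gamma)$, and the converse in part (a) applies. ∎

### Proof of Theorem 3.5

Take $\eta_i=\xi_i$, and put
$$S_n(p)=\sum_{i\le n}\xi_i1_{\{U_i\le p\}},\qquad a(n,p)=\sigma\sqrt{2np\log\log n},\qquad\tilde T_n=\sup_{n^{\gamma'}\le np\le n^\gamma}\frac{|S_n(p)|}{a(n,p)}.$$
Call $(n,p)$ *admissible* if $np$ lies between fixed multiples of $n^{\gamma'}$ and $n^\gamma$. Take $\nu\le\gamma'$ as in Lemma 4.4(b). For admissible pairs, $\Lambda\log^2n=o(\sqrt{np})$ uniformly in Case I. By (8), almost surely $|S_n(p)|\le Ca(n,p)$ for all admissible pairs with $n$ large.

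*Step 1: discretisation.* Fix $\theta\in(0,1/2)$, and put $n_j=\lfloor(1+\theta)^j\rfloor$ and $t_l=(1+\theta)^{-l}$. Apply Lemma 4.3, Case I, to
$$(n_{j-1},n_j]\times(0,t_{l-1}]\quad\text{and}\quad\{1,\dots,n_j\}\times(t_{l+2},t_{l-1}]$$
for the $O(j)$ admissible indices $l$. These rectangles have area at most $C\theta n_jt_l$, and the total exceptional probability is $O(j^{-2})$. Thus, almost surely for large $j$,
$$|S_n(t)-S_{n_j}(p)|\le C\sqrt\theta\,a(n_j,p)\tag{13}$$
whenever $n_{j-1}<n\le n_j$, $(n_j,p)$ is admissible and $(1+\theta)^{-1}\le t/p\le1+\theta$. The constant does not depend on $\theta$.

The stochastic error equals $S_n(t^*)/N_n(t^*)$. By (9), $nt^*/k\to1$ and $N_n(t^*)/k\to1$ uniformly in the range of $k$. Letting $\theta\to0$ in (13) shows that $T_n-\tilde T_n\to0$ almost surely.

*Step 2: Gaussian approximation.* Let $(n,p)$ be admissible, and let $I\subset\{1,\dots,n\}$ be an interval with $|I|\ge n/2$. For fixed $Q$, let $J_1,\dots,J_Q\subset(0,p]$ be disjoint intervals of length at least $pn^{-\nu/2}/2$. Put
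$$s_r^2=|I|\,\mathrm E\xi_1^21_{\{U_1\in J_r\}}=(1+o(1))\sigma^2|I||J_r|,\qquad Z_r=S(I\times J_r)/s_r.$$
We claim that, for some $\nu'>0$ and all $u\in\mathbb R^Q$,
$$\big|\mathrm Ee^{\mathrm i\sum_ru_rZ_r}-e^{-|u|^2/2}\big|\le C(1+|u|^3)n^{-\nu'}.\tag{14}$$

Write $\sum_ru_rZ_r=\sum_t\zeta_t$. Apply Lemma 4.1 with $W^2\le C|u|^2n^{\nu/2}/(np)$ and $\ell=\lceil\ell_nn^{\nu/4}\rceil$. By (6) and Lemma 4.4(b), passing to independent summands costs at most $C(1+|u|^2)n^{-\nu/4}$.

The $\zeta_t$ are centred, and $\sum_t\mathrm E\zeta_t^2=|u|^2$. With $q'=\min\{q,3\}$, Taylor's formula gives
$$\sum_t\big|\mathrm Ee^{\mathrm i\zeta_t}-e^{-\mathrm E\zeta_t^2/2}\big|\le C\sum_t\mathrm E|\zeta_t|^{q'}\le C|u|^{q'}\sum_r(n|J_r|)^{1-q'/2}.$$
Since $n|J_r|\ge cn^{\gamma'/2}$, this proves (14).

Fix $\tau>1$ and a smooth $\psi$ with $1_{\{|t|\ge\tau\}}\le\psi(t)\le1_{\{|t|>1\}}$. Put $y=\lambda\sqrt{2\log\log n}$ for a fixed $\lambda>0$. Each power of $\psi$ is the Fourier transform of a finite measure with all moments finite. By (14), every fixed mixed moment of the variables $\psi(Z_r/y)$ is within $O(n^{-\nu'})$ of its value for independent standard normal variables. For a standard normal $G$,
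$$(\log n)^{-\tau^2\lambda^2-o(1)}\le\mathrm E\psi(G/y)\le(\log n)^{-\lambda^2}.\tag{15}$$

*Step 3: upper bounds.* Take $Q=1$ and let $\tau\downarrow1$. Uniformly over admissible pairs,
$$\mathrm P\big(|S_n(p)|>\lambda a(n,p)\big)\le(\log n)^{-\lambda^2+o(1)}.$$
The maximum of $|S_{n_j}(t_l)|/a(n_j,t_l)$ over admissible $l$ thus exceeds $\lambda$ with probability at most $j^{1-\lambda^2+o(1)}$. This is summable for $\lambda>\sqrt2$, and it tends to zero for $\lambda>1$. Using (13) and letting $\theta\to0$, we obtain $\limsup\tilde T_n\le\sqrt2$ and $\liminf\tilde T_n\le1$ almost surely.

*Step 4: lower bounds.* Fix an integer $R\ge4$ and exponents $\gamma'<\gamma_-<\gamma_+<\gamma$ with $\gamma_+-\gamma_-\le\nu/2$. Consider the intervals $J_l=(R^{-l-1},R^{-l}]$ with $n^{\gamma_-}\le nR^{-l}\le n^{\gamma_+}$. Their number is of order $\log n$, and Step 2 applies to any fixed number of them, with $p=n^{\gamma_+-1}$.

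Let $N=\sum_l\psi(Z_l/y)$. Let $N^*$ be the same sum for independent standard normal variables, and put $\mu=\mathrm EN^*$. Each fixed moment of $N$ is within $O(n^{-\nu'/2})$ of that of $N^*$. By (15),
$$(\log n)^{1-\tau^2\lambda^2-o(1)}\le\mu\le C(\log n)^{1-\lambda^2}.$$

First let $\tau\lambda<1$, $n=n_j$ and $I=\{1,\dots,n\}$. Then $\mu$ is at least a positive power of $j$. Rosenthal's inequality for $N^*$ gives, for every fixed integer $r\ge1$,
$$\mathrm P(N=0)\le\mu^{-2r}\mathrm E(N-\mu)^{2r}\le C_r\mu^{-r}.$$
For large $r$ this is summable in $j$. Almost surely, therefore, for each large $j$ some $l$ satisfies $|Z_l|>y$, that is,
$$|S_{n_j}(R^{-l})-S_{n_j}(R^{-l-1})|\ge(1-o(1))\lambda\sqrt{1-1/R}\;a(n_j,R^{-l}).$$
By (13),
$$(1+R^{-1/2})\liminf_n\tilde T_n\ge\lambda\sqrt{1-1/R}-C\sqrt\theta.$$
Letting $R\to\infty$, $\theta\to0$ and $\lambda\uparrow1$ gives $\liminf\tilde T_n\ge1$.

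Next let $\lambda>1$, $\tau\lambda<\sqrt2$, $n=R^j$ and $I=(2R^{j-1},R^j]$. Put $A_j=\{N>0\}$. Now $\mu\to0$ and $\mathrm E(N^*)^2\le\mu+\mu^2$, so for large $j$,
$$\mathrm P(A_j)\ge(\mathrm EN)^2/\mathrm EN^2\ge\mu/2.$$
Hence $\sum_j\mathrm P(A_j)=\infty$. The time window of $A_j$ is separated from the earlier ones by a gap of $R^{j-1}$, so
$$\mathrm P\Big(\bigcap_{j\ge j_0}A_j^c\Big)\le\prod_{j\ge j_0}\mathrm P(A_j^c)+\sum_{j>j_0}\alpha(R^{j-1})\longrightarrow0\qquad(j_0\to\infty).$$
Thus infinitely many $A_j$ occur almost surely. On $A_j$, some $l$ satisfies
$$|S(I\times J_l)|\ge(1-o(1))\lambda\sqrt{(1-2/R)(1-1/R)}\;a(n,R^{-l}).$$
The difference between $S(I\times J_l)$ and $S_n(R^{-l})$ consists of the three terms $S_n(R^{-l-1})$, $S_{2n/R}(R^{-l})$ and $S_{2n/R}(R^{-l-1})$. By Step 3, each is eventually at most $CR^{-1/2}a(n,R^{-l})$ in absolute value. Letting $R\to\infty$ and $\lambda\uparrow\sqrt2$ gives $\limsup\tilde T_n\ge\sqrt2$. ∎

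## 6 Applications and Related Results

### Applications

Theorem 3.2 and Corollary 3.4(a) hold simultaneously in $k$. They therefore apply to any data-dependent choice of $k$ within the stated range, including one made by cross-validation.

Consider a Hölder-type model with $F(h)\asymp h^s$, all conditional moments bounded near $x$, and $\varepsilon=1$. Choose $k\asymp n^{2\beta/(2\beta+s)}(\log\log n)^{s/(2\beta+s)}$. Corollary 3.4(a) gives
$$\hat m_{n,k}-m(x)=O\big((\log\log n/n)^{\beta/(2\beta+s)}\big)\quad\text{almost surely}$$
as soon as $b>\min\{2,2\beta/s\}$. For the corresponding exponent $\gamma$, Condition (2) requires at least $b>2+2\beta/s$.

Now let $-\log F(h)\asymp h^{-s}$, as is typical in infinite dimension, and let $K$ be bounded below on $[0,1]$. In a Hölder-type model, any $\gamma>1/(b+1)$ gives the almost sure rate $(\log n)^{-\beta/s}$. This holds for every $b>0$ and needs no assumption on the joint distributions. In both applications, $F^{-1}(2k/n)$ has the same order as $F^{-1}(k/n)$.

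### Related Results

Theorem 3.3 concerns the estimate (1) and is not a minimax bound. Robust estimates may be less sensitive to rare long runs. Lovas and Tukora [16] give deviation bounds for a median-of-means kernel estimate under α-mixing.

Our results hold at a fixed point $x$, so they do not replace the bounds of [15], which are uniform in $x$. We have not optimised the power of the logarithm in Theorem 3.2, and we leave open the cases of equality in Corollary 3.4.
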